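\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A universal trade-off between sensors, observer order\\ and accuracy in stable linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best linear estimate of one node of a noisy network comes from a Kalman filter, whose order is in general that of the whole network. Functional observers can be much smaller, but their algebraic theory does not bound the accuracy that is lost. Here we determine the worst-case loss, up to logarithmic factors, when sensors can be added. Consider any stable linear time-invariant network with $n$ states, in steady state under white inputs and noise, and let $1\le k,q\le n$. We prove that $k$ additional sensors can be placed so that every node has a stable time-invariant observer of order at most $q$ whose relative mean-square error exceeds that of the Kalman filter for the original sensors by $\widetilde O(n/(kq))$. The added sensors may share a node and may be as noisy as the signals they read. The hidden factor is polylogarithmic in $n$, the correlation time and the signal-to-noise ratio. No assumption is made on topology or observability. A directed chain shows that the rate is optimal up to this factor for $q\le n/8$. Randomly placed sensors achieve the same rate on average over the nodes. For Gaussian signals, the observers can be learned from independent steady-state records by greedy regression, without identifying the network.
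\end{abstract}

An operator of a large network often needs the state of a few nodes and has no use for the rest. Functional observers serve this purpose. Luenberger showed that one linear function of the state of an observable system can be tracked by an observer whose order is one less than the observability index \cite{luenberger}. For a generic system with $n$ states and $p$ sensors, this is about $n/p$. Later work gave existence conditions and low-order designs \cite{darouach,fernando10}, carried the theory to large networks \cite{montanari22}, and recently characterized the minimum order under arbitrary pole assignment \cite{fernando26}. Zhang et al.\ \cite{zhang} showed how to construct functional observers directly from recorded data, with order at most $n-p$. They named Kalman filtering of functional states as a next step.

These order bounds concern exact reconstruction in the absence of noise. They do not control how much noise the observer amplifies, and network Gramians can be exponentially ill-conditioned in $n/p$ \cite{pasqualetti,yan}. The Kalman filter handles noise optimally, but it propagates all $n$ states even when only one is wanted. This leaves a basic question about the scalability of target estimation: can a small observer be almost as accurate as the Kalman filter on an arbitrary stable network?

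Existing answers require structure or address a different task. The optimal projection equations give necessary conditions for the best estimator of a given order, but no a priori error bound \cite{bernstein}. Error bounds for reduced Kalman filters are known under smoothness or scale separation \cite{aalto,majda}. Limits on sensor placement have been derived for the full-order filter \cite{tzoumas}. Spectral filtering compresses predictors of measured outputs when the slow eigenvalues are real, and its extensions pay for slow complex eigenvalues \cite{hazan,dogariu}. The closest general result is due to Sharan et al.\ \cite{sharan}: a sequence whose past and future share information $I$ can be predicted within average relative entropy $\varepsilon$ from its last $I/\varepsilon$ values. Their argument needs the predicted signal to be observed. The target of a functional observer is not observed, and a short window can then fail completely.

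In this paper, we prove that the worst-case excess error obeys
\[
(\text{added sensors})\times(\text{observer order})\times(\text{excess relative error})\approx n,
\]
up to logarithmic factors, when $kq\ge n$ and $q\le n/8$. The excess is measured against the Kalman filter for the original sensors, and each of the $k$ added sensors has unit signal-to-noise ratio. The upper bound holds for every stable linear network with white inputs and noise, and one placement serves all nodes. To our knowledge, no such bound was known without structural assumptions on the dynamics. We also compare with the Kalman filter that uses the same random sensors, at a slower rate and on average over their number, and we give a model-free design with a sample bound.

\section*{Modeling framework}

We consider the network
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
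with $x(t)\in\R^n$, measured input $u(t)\in\R^m$ and existing outputs $y(t)\in\R^p$. We allow $m=0$ and $p=0$. The matrix $A$ is Schur stable and the network is in steady state. The signals $u,w,v$ are zero-mean, white and mutually uncorrelated. The covariance of $w$ is arbitrary. Those of $u$ and $v$ are nonsingular and are normalized to the identity.

A \emph{target} is a scalar signal $z(t)=Fx(t)$, scaled to unit variance. Let $\cF$ be a family of $r$ candidate targets. The main example is the family of all nodes with nonzero variance. An \emph{added sensor} reads a member of $\cF$, corrupted by its own white noise of variance $\sigma^2\le1$ that is uncorrelated with everything else. Several sensors may read the same member. We write $Y(t)$ for the vector of $u(t)$, $y(t)$ and the $k$ added readings.

A functional observer of order $q$ is a system
\begin{equation}\label{eq:obs}
\xi(t+1)=\bar A\xi(t)+\bar BY(t),\qquad \hat z(t)=\bar C\xi(t)+\bar DY(t),
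\end{equation}
with $\xi(t)\in\R^q$ and $\bar A$ Schur stable. Its error is the steady-state value of $\E(z-\hat z)^2$. The benchmark $J^*(z)$ is the error of the steady-state Kalman filter based on $u$ and $y$, that is, the least error of any causal linear estimator based on these signals.

Two further parameters enter, only through their logarithms. One is the total signal-to-noise ratio $\rho=\E\|Cx\|^2$. The other is the correlation time $\tau$, the least number such that
\begin{equation}\label{eq:tau}
\E\Big(\sum_s g_s z(s)\Big)^2\le\tau\sum_s g_s^2
\end{equation}
for every $z\in\cF$ and every finite real sequence $g$. Thus $\tau$ is the highest spectral peak of a target. Fix a power of two $N\ge\max\{2,n,\rho,\tau\}$ and put
\[
\lambda=\log_2N.
\]
The symbols $C_0,C_1,\dots$ denote absolute constants.

\section*{Results}

\noindent\textbf{Observer design from a fixed filter bank.}
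Let $D$ be the unit delay. A \emph{bank element} $\alpha$ consists of an integer $d_\alpha\ge1$ and a real polynomial $a_\alpha$ of degree at most $d_\alpha$, with $a_\alpha(0)=1$ and no zero in the closed unit disc. It defines the space of estimates
\[
E_\alpha=\Big\{\sum_i\frac{b_i(D)}{a_\alpha(D)}Y_i(0):\ \deg b_i\le d_\alpha\Big\}.
\]
Let $E_0$ be the span of the entries of $Y(0)$. In ``Methods'' we construct a bank of fewer than $N^4$ elements that depends on $N$ alone. Below, $P_W$ is the least-squares projection onto $W$ and $\|\cdot\|$ is the root-mean-square norm.

\begin{quote}
\textbf{Algorithm 1.} Discard the elements with $d_\alpha>q/2$. Set $W=E_0$ and $d=0$. While the remaining bank is nonempty and $d\le q/2$, choose $\alpha$ maximizing
\[
\|P_{E_\alpha}(z(0)-P_Wz(0))\|^2/d_\alpha,
\]
and replace $W$ by $W+E_\alpha$ and $d$ by $d+d_\alpha$. Return $\hat z(0)=P_Wz(0)$.
\end{quote}

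The chosen orders sum to at most $q$. The result is therefore a single-output filter with a common stable denominator, and its numerators and denominator have degree at most $q$. The observer canonical form realizes it as \eqref{eq:obs}. We denote its error by $J_q(z)$.

\head{Randomly placed sensors.}
The first result requires no knowledge of the network when the sensors are installed.

\begin{theorem}\label{th:random}
Consider any network \eqref{eq:sys} satisfying the assumptions above, any probability distribution $\mu$ on $\cF$, and $0\le k\le n$. Draw the locations of $k$ added sensors and a target $z$ independently from $\mu$. There is a number $\Delta\ge0$, depending on this draw, such that
\begin{equation}\label{eq:main}
J_q(z)\le J^*(z)+\frac{\Delta}{q}\qquad\text{for all }1\le q\le n,
\end{equation}
and its mean over the draw satisfies
\[
\E_\mu\Delta\le C_1\lambda^{11}\frac{n}{k+1}.
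\]
\end{theorem}

\head{One placement for every target.}
A random placement can miss exceptional nodes. A chosen placement covers them all at the cost of one more logarithm.

\begin{theorem}\label{th:all}
For the same networks and every $1\le k\le n$, there is a placement of at most $k$ added sensors such that \eqref{eq:main} holds for every $z\in\cF$ with
\[
\Delta=C_2\lambda^{11}\log_2(2r)\,\frac nk.
\]
\end{theorem}

Suppose that $\cF$ is the set of nodes and that $\rho$ and $\tau$ are at most polynomial in $n$. With $k$ any fixed positive fraction of $n$, every node is estimated within any fixed $\varepsilon$ of its Kalman error by an observer of polylogarithmic order. Alternatively, $\widetilde O(\sqrt n)$ sensors and order $\widetilde O(\sqrt n)$ suffice. The network may be dense, directed, non-normal or unobservable, and it may have a number of lightly damped oscillations proportional to $n$.

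These observers cannot in general be short moving averages. Take $n$ uncoupled nodes $x_j(t+1)=ax_j(t)+\sqrt{1-a^2}\,u_j(t)$ with $a$ close to one and $p=0$. For a node without a sensor, every moving average over $q$ lags has error at least $a^{2q}$, whereas a first-order recursive observer is exact. The theorems allow long memory and show that few states are needed to hold it.

\head{Optimality of the trade-off.}
The rate $n/(kq)$ cannot be improved, whatever the placement and the observer.

\begin{theorem}\label{th:lower}
Consider the chain $x_1(t+1)=u(t)$, $x_{j+1}(t+1)=x_j(t)$ for $j<n$, with $p=0$ and with the nodes as targets. Here $\rho=0$, $\tau=1$ and $J^*=0$. Let $k\ge0$, $\sigma=1$ and $1\le q\le n/8$. For every placement of $k$ sensors, there are at least $n/4$ nodes for which every observer \eqref{eq:obs} of order at most $q$ has error at least
\[
\frac{n}{4(n+24kq)}.
\]
\end{theorem}

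For $kq\ge n$ this is at least $n/(100kq)$. The case $k=0$ shows that added sensors are necessary. Without them, an observer of order $n/8$ can have error at least $1/4$ while the Kalman filter is exact.

\head{Comparison with the Kalman filter on the same sensors.}
Added sensors also improve the Kalman filter. For random sensors this improvement is gradual on average, which gives a comparison on equal terms.

\begin{corollary}\label{cor:same}
Let $0<\sigma\le1$ and $1\le k_0,q\le n$, and assume also that $N\ge\rho+2k_0/\sigma^2$. Draw $s$ added sensors and a target independently from $\mu$. Let $\bar J^*_s$ and $\bar J_{q,s}$ be the mean errors of the Kalman filter and of Algorithm 1 when both use $u$, $y$ and all $s$ added sensors. Then
\[
\frac1{k_0}\sum_{s=k_0+1}^{2k_0}\big(\bar J_{q,s}-\bar J^*_s\big)\le C_3\lambda^{11/2}\sqrt{\frac{n}{k_0q}}.
\]
\end{corollary}

\head{Learning the observer from data.}
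Algorithm 1 uses only inner products between the target and filtered sensor signals, so it can be run on data. As in ref.\ \cite{zhang}, the target is available offline. A \emph{record} consists of $z(0)$, $Y(0)$ and the steady-state filter outputs that span the spaces $E_\alpha$.

\begin{theorem}\label{th:learn}
In the setting of Theorem \ref{th:random} or \ref{th:all}, assume that the signals are jointly Gaussian. Fix the placement, the target, $1\le q\le n$ and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with sample averages over
\[
M\ge C_4\varepsilon^{-2}\big[(m+p+k+\lambda)q+\log(1/\delta)\big]
\]
independent records. With probability at least $1-\delta$, the learned observer has error at most $(1+\varepsilon)(J^*(z)+\Delta/q)$.
\end{theorem}

The learned observer is always stable, because its poles come from the bank. If $m+p=O(k)$ and $q=\widetilde O(n/k)$, then $\widetilde O(n)$ records suffice at fixed $\varepsilon$ and $\delta$. No state other than the target is recorded.

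\section*{Discussion}

Luenberger's order $n/p$ arises from counting equations in a noise-free generic system. Theorems \ref{th:random}--\ref{th:lower} show that the corresponding ratio $n/k$ governs near-optimal estimation under noise, in the worst case over stable networks. The reason is that the past influences the future only through $n$ numbers. Exchangeable sensors share this influence equally, so each receives a share of about $n/k$. The target has no sensor, but it is exchangeable with the nodes that do. The proof attaches a virtual sensor to the target and doubles its noise repeatedly until it becomes useless. Each doubling costs one such share. The result is an $\ell^1$-type bound on an expansion of the Kalman estimate in narrow-band filters, and such an expansion can be truncated to low order.

The results have limits. The exponent $11$ has not been optimized, and the upper bounds describe scaling rather than giving useful numbers for networks of moderate size. We do not know whether the logarithms can be removed, or whether the square root in Corollary \ref{cor:same} is necessary. The added sensors must be able to read the candidate targets, and the order is counted per scalar target. The excess error is small relative to the variance of the target, not relative to $J^*$. Theorem \ref{th:learn} assumes independent steady-state records. Learning from one finite trajectory, and estimation in unstable or nonlinear networks, are not covered.

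\section*{Methods}

\noindent\textbf{Conventions and borrowed tools.}
We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$. Put
\[
T=N^4,\qquad \kappa=\frac n{k+1}\ge\frac12.
\]
The letter $L$ ranges over the $4\lambda$ values $1,2,4,\dots,T/2$.

All signals, including the auxiliary noises introduced below, are causal linear functions of finitely many mutually uncorrelated unit white sequences. Let $\cH$ be the real Hilbert space spanned by their values, with $\langle f,g\rangle=\E fg$. Let $\cH_-$ be the closed span of their values at times $t\le0$. It contains the entries of $x(1)$. The delay $D$ is unitary on $\cH$. A sequence $(f(t))_{t=1}^L$ in $\cH$ is identified with the operator $\R^L\to\cH$ that has these columns. We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. For a polynomial $c$, $\|c\|$ is the Euclidean norm of its coefficients.

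We use two published results.
\begin{itemize}
\item \emph{Balanced truncation} \cite{enns,glover}. A stable real system with Hankel singular values $s_1\ge s_2\ge\cdots$ has, for every $d$, a stable real approximant of order at most $d$ with $H_\infty$ error at most $2\sum_{i>d}s_i$. The bilinear transform carries this statement from continuous to discrete time.
\item \emph{Gaussian matrices} \cite{davidson}. For $d\le M$, all singular values of an $M\times d$ matrix of independent standard normal entries lie within $\sqrt d+t$ of $\sqrt M$, with probability at least $1-2e^{-t^2/2}$.
\end{itemize}
Several ideas are also borrowed. Charging prediction errors to past--future information follows ref.\ \cite{sharan}. Revealing random coordinates to regularize an inference problem is the idea behind pinning lemmas \cite{montanari08,raghavendra}. The dyadic chaining in Lemma \ref{lem:info} is that of the Rademacher--Menshov theorem. Lemmas \ref{lem:terms} and \ref{lem:bank} are in the spirit of atomic decompositions of trace-class Hankel operators \cite{peller}. Lemma \ref{lem:greedy} is a cost-weighted form of the greedy bound of ref.\ \cite{barron}.

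\head{Sensors with graded noise.}
For the analysis only, we degrade the added sensors. Assign them cyclically to the levels $i=0,1,\dots,5\lambda$, regardless of their locations. Add fresh white noise to each so that a sensor of level $i$ has total noise variance $2^i$. The number $k_i$ of sensors at level $i$ satisfies
\begin{equation}\label{eq:ki}
k_i+1\ge\frac{k+1}{5\lambda+1}.
\end{equation}
Until the artificial noise is removed in the proof of Theorem \ref{th:random}, $Y$, $E_0$ and $E_\alpha$ refer to the degraded sensors. Write $Y(a,b]$ for the closed span of the entries of $Y(s)$, $a<s\le b$. For $t\ge0$ define
\[
V_t=Y(0,t],\qquad \Pi_t=P_{\cH_-+V_t}-P_{V_t}.
\]
The operator $\Pi_t$ is an orthogonal projection. It extracts what the remote past adds to the measurements taken since time zero. In particular $\Pi_0=P_{\cH_-}$.

\head{Information carried by the past.}
We first show that $\Pi_t$ varies little in total.

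\begin{lemma}\label{lem:info}
The following hold for $Y$, and also for $Y$ enlarged by one further reading of a target with fresh white noise of variance at least one.

(a) There are numbers $0=I_0\le\dots\le I_T\lesssim n\lambda$ with $\|\Pi_b-\Pi_a\|_F^2\le2(I_b-I_a)$ for $0\le a\le b\le T$.

(b) Let $R=\sum(\Pi_b-\Pi_a)^2$, summed over the dyadic intervals $(a,b]\subseteq(0,L]$ of integer length. Then $\tr R\lesssim n\lambda^2$. For every real $L\times L$ matrix $g$ and all $\eta_1,\dots,\eta_L\in\cH$,
\begin{equation}\label{eq:chain}
\Big\|\Big(\Pi_t\sum_sg(t,s)\eta_s\Big)_{t=1}^L\Big\|_*^2\lesssim\lambda\,\|g\|_F^2\sum_s\big(\|\Pi_0\eta_s\|^2+\langle\eta_s,R\eta_s\rangle\big).
\end{equation}
\end{lemma}

\begin{proof}
(a) Scale all noisy channels to unit noise variance and write them as $C'x+v'$. Then $\E\|C'x\|^2\le\rho+k+1\le3N$. Let $Y_{1:t}$ be the stack of $Y(1),\dots,Y(t)$ and set
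\[
I_t=\log\det\Cov(Y_{1:t})-\log\det\Cov(Y_{1:t}\mid\cH_-),
\]
where conditioning means taking the residual of the orthogonal projection. The stacked noisy channels are the sum of three uncorrelated parts. The first is $Ox(1)$, where $O$ is the $t$-step observability matrix of $(A,C')$. The second is linear in $u(1),\dots,u(t)$. The third is a noise term orthogonal to $\cH_-$, with covariance $Q\succeq I$. With $\Sigma=\Cov x(1)$, conditioning first on the inputs gives
\[
I_t=\log\det\big(I+\Sigma^{1/2}O^\top Q^{-1}O\Sigma^{1/2}\big)\le n\log(1+3Nt).
\]
Here we used $A^s\Sigma(A^s)^\top\preceq\Sigma$, which gives $\tr(O\Sigma O^\top)\le3Nt$.

Next, $\Pi_b-\Pi_a=P_{U'}-P_U$, where $U=V_b\ominus V_a$ and $U'=(\cH_-+V_b)\ominus(\cH_-+V_a)$. The residuals of $Y(a+1),\dots,Y(b)$ given $V_a$ form a basis of $U$. The projection $P_{U'}$ maps them to the residuals given $\cH_-+V_a$, which form a basis of $U'$. The ratio of the two Gram determinants shows that the principal angles $\theta_j$ between $U$ and $U'$ satisfy $\prod_j\cos^2\theta_j=e^{-(I_b-I_a)}$. Hence
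\[
\|\Pi_b-\Pi_a\|_F^2=2\sum_j(1-\cos^2\theta_j)\le2(I_b-I_a).
\]

(b) There are at most $4\lambda$ dyadic lengths, and by (a) each contributes at most $2I_T$ to $\tr R$. For $K=(a,b]$ put $Z_K=\Pi_b-\Pi_a$. The binary expansion of $t$ partitions $(0,t]$ into dyadic intervals of distinct lengths. Let $S_K$ be the set of $t$ whose partition contains $K$. For $c\in\R^L$ and $\eta\in\cH$,
\[
c(t)\Pi_t\eta=c(t)\Pi_0\eta+\sum_Kc(t)1_{S_K}(t)\,Z_K\eta.
\]
Each summand has rank at most one as a sequence in $t$, and $\sum_K\|c1_{S_K}\|^2\le4\lambda\|c\|^2$. By Cauchy--Schwarz, the nuclear norm of the left side is at most
\[
\sqrt{4\lambda+1}\,\|c\|\big(\|\Pi_0\eta\|^2+\langle\eta,R\eta\rangle\big)^{1/2}.
\]
Apply this to $c=g(\cdot,s)$ and $\eta=\eta_s$, sum over $s$, and use Cauchy--Schwarz again.
\end{proof}

\head{A virtual sensor on the target.}
Let $e(t)=z(t)-P_{V_t}z(t)$ be the error of the filter started at time zero. Let $P_{\le t}$ be the projection onto $Y(-\infty,t]$. Then $P_{\le t}e(t)$ is the correction supplied by earlier measurements. The next lemma is the central step.

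\begin{lemma}\label{lem:virtual}
(a) For each $L$ there is a sequence $\Theta_L=(\Theta(t))_{t=1}^L$ with
\[
P_{\le t}e(t)=P_{\le t}\Theta(t),\qquad \E_\mu\|\Theta_L\|_*^2\lesssim\lambda^6\kappa L.
\]
(b) For every draw, $\frac1T\sum_{t=1}^T\|P_{\le t}e(t)\|^2\lesssim\lambda/N$.
\end{lemma}

\begin{proof}
Take fresh unit white noises $\nu^0,\omega^0,\dots,\omega^{5\lambda-1}$, where superscripts denote levels. Define
\[
\nu^{i+1}=(\nu^i+\omega^i)/\sqrt2,\qquad y^i=z+2^{i/2}\nu^i.
\]
Thus $y^i$ is a sensor of level $i$ on the target, and $y^{i+1}=y^i+2^{i/2}\omega^i$. Let $V^i_t$, $\Pi^i_t$, $R^i$ and $e^i(t)$ be the objects defined above for $Y$ enlarged by the single channel $y^i$. Write
\begin{equation}\label{eq:g}
P_{V^i_t}z(t)\equiv2^{-i/2}\sum_{s=1}^tg_i(t,s)y^i(s)\pmod{V_t},
\end{equation}
and set $g_i(t,s)=0$ for $s>t$. Since $g_i(t,s)=\langle P_{V^i_t}z(t),\nu^i(s)\rangle$, Bessel's inequality gives $\sum_sg_i(t,s)^2\le1$.

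We need three identities:
\begin{align}
\Pi^i_te^i(t)&=-2^{i/2}\,\Pi^i_t\nu^i(t),\label{eq:id1}\\
\Pi^{i+1}_t\big(e^{i+1}(t)-e^i(t)\big)&=-2^{-1/2}\,\Pi^{i+1}_t\sum_sg_i(t,s)\nu^{i+1}(s),\label{eq:id2}\\
\Pi_t\big(e(t)-e^i(t)\big)&=2^{-i/2}\,\Pi_t\sum_sg_i(t,s)z(s).\label{eq:id3}
\end{align}
For \eqref{eq:id1}, note that $\Pi_t^i$ annihilates $V^i_t$ and that $e^i(t)\equiv z(t)\equiv-2^{i/2}\nu^i(t)$ modulo $V^i_t$.

For \eqref{eq:id2}, substitute $y^i=y^{i+1}-2^{i/2}\omega^i$ in \eqref{eq:g}. This gives
\[
e^{i+1}(t)-e^i(t)\equiv-\sum_sg_i(t,s)\omega^i(s)\pmod{V^{i+1}_t}.
\]
Now $\omega^i=2^{-1/2}\nu^{i+1}+(\omega^i-\nu^i)/2$. At positive times the last term is orthogonal to $\cH_-+V^{i+1}_t$, so $\Pi_t^{i+1}$ annihilates it.

For \eqref{eq:id3}, use \eqref{eq:g} and the fact that $\nu^i(s)\perp\cH_-+V_t$ for $s\ge1$.

If $f\perp V^i_t$, then $\Pi^i_tf=P_{\cH_-+V^i_t}f$. The space $\cH_-+V^i_t$ contains $Y(-\infty,t]$, so
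\begin{equation}\label{eq:tower}
P_{\le t}f=P_{\le t}\Pi^i_tf\qquad(f\perp V^i_t).
\end{equation}
The same holds without the superscript. We have $e^i(t)\perp V^{i+1}_t$, because $e^i(t)$ is orthogonal both to $V^i_t$ and to the noise $\omega^i$. Also $e(t)-e^i(t)\perp V_t$. Define
\[
\Theta(t)=\Pi^0_te^0(t)+\sum_{i=0}^{5\lambda-1}\Pi^{i+1}_t\big(e^{i+1}(t)-e^i(t)\big)+\Pi_t\big(e(t)-e^{5\lambda}(t)\big).
\]
Equation \eqref{eq:tower} applies to each term, and the sum telescopes to $P_{\le t}\Theta(t)=P_{\le t}e(t)$.

We now use the random locations. Fix $i$. The $k_i$ sensors of level $i$ and the virtual sensor $y^i$ have independent locations with law $\mu$. Let $\nu_1,\dots,\nu_{k_i+1}$ be their normalized noises, and put $X_a=\sum_{s=1}^L\langle\nu_a(s),R^i\nu_a(s)\rangle$. The vectors $\nu_a(s)$ are orthonormal, so $\sum_aX_a\le\tr R^i$. Interchanging two of these noise sequences defines a unitary map of $\cH$ that preserves $\cH_-$ and fixes the state and all other channels. It follows that interchanging two locations interchanges the corresponding $X_a$. The $X_a$ therefore have equal means. By \eqref{eq:ki} and Lemma \ref{lem:info},
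\begin{equation}\label{eq:exch}
\E_\mu\sum_{s=1}^L\langle\nu^i(s),R^i\nu^i(s)\rangle\lesssim\frac{n\lambda^2}{k_i+1}\lesssim\lambda^3\kappa.
\end{equation}

By \eqref{eq:id1} and \eqref{eq:id2}, each of the first $5\lambda+1$ terms of $\Theta_L$ has the form \eqref{eq:chain} at some level $i$, with $\eta_s=\nu^i(s)$, $\Pi_0\eta_s=0$ and $\|g\|_F^2\le L$. By \eqref{eq:exch}, its mean squared nuclear norm is $\lesssim\lambda^4\kappa L$. For the last term, use \eqref{eq:id3} with $2^{5\lambda}=N^5$ and $\|z(s)\|=1$. Its squared nuclear norm is
\[
\lesssim N^{-5}\lambda L^2(1+\tr R)\lesssim\lambda^3Ln/N\lesssim\lambda^3\kappa L.
\]
Minkowski's inequality gives (a).

For (b), take $i=2\lambda$, so that $2^{i/2}=N$, and split $e=e^i+(e-e^i)$. Equations \eqref{eq:tower}, \eqref{eq:id1}, \eqref{eq:id3} and \eqref{eq:tau} give
\[
\|P_{\le t}e(t)\|^2\le2N^2\|\Pi^i_t\nu^i(t)\|^2+2\tau/N^2.
\]
Since $\Pi^i_{t-1}\nu^i(t)=0$, we have $\|\Pi^i_t\nu^i(t)\|\le\|\Pi^i_t-\Pi^i_{t-1}\|_F$. By Lemma \ref{lem:info}(a), the average over $t\le T$ is $\lesssim N^2n\lambda/T+\tau/N^2\lesssim\lambda/N$.
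\end{proof}

\head{From growing windows to time-invariant filters.}
Let $\hat z_t$ be the projection of $z(0)$ onto $Y(-t,0]$, for $1\le t\le\infty$, and put $\bar z_j=\frac1j\sum_{t=1}^j\hat z_t$. By stationarity, $\hat z_\infty-\hat z_t=D^tP_{\le t}e(t)$. Lemma \ref{lem:virtual}(b) and convexity give
\begin{equation}\label{eq:tail}
\|\hat z_\infty-\bar z_T\|^2\lesssim\lambda/N.
\end{equation}
Moreover $\hat z_1\in E_0$ and
\begin{equation}\label{eq:tele}
\bar z_T=\hat z_1+\sum_L(\bar z_{2L}-\bar z_L).
\end{equation}

Call $c(D)\eta$ an \emph{$L$-term} if $\eta\in Y(-2L,0]$ and either $c=1$ or the coefficients of $c$ are supported on $(\ell,2\ell]$ for some $\ell\in\{1,2,4,\dots,L/2\}$. Its \emph{weight} is $\|c\|\|\eta\|$. The delay of more than $\ell$ steps will allow band-pass filtering without loss of causality.

\begin{lemma}\label{lem:terms}
The difference $\bar z_{2L}-\bar z_L$ is a finite sum of $L$-terms of total weight at most $4\lambda\|\Theta_L\|_*/L$.
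\end{lemma}

\begin{proof}
Let $P_a$ project onto $Y(-L,a]$, with $P_a=0$ for $a\le-L$. Stationarity and Lemma \ref{lem:virtual}(a) give
\begin{equation}\label{eq:avg}
\bar z_{2L}-\bar z_L=\frac1{2L}\sum_{t=1}^L(\hat z_{L+t}-\hat z_t)=\frac1{2L}\sum_{t=1}^LD^tP_t\Theta(t).
\end{equation}
For dyadic $\ell\le L$ let $t_\ell=\ell(\lceil t/\ell\rceil-2)$. Then $t_1=t-2$ and $t_L=-L$, so
\[
P_t=(P_t-P_{t-2})+\sum_{\ell\le L/2}(P_{t_\ell}-P_{t_{2\ell}}).
\]

Fix $\ell\le L/2$. On a dyadic interval $K=(a,a+\ell]$, the projection $P_{t_\ell}-P_{t_{2\ell}}$ is constant. Call it $Q_K$. It satisfies $Q_K\le P_{a-\ell}-P_{a-3\ell}$. Number the intervals of length $\ell$ consecutively. The projections $Q_K$ of the even intervals are mutually orthogonal, and so are those of the odd intervals. The nuclear norms of the diagonal blocks of an operator sum to at most its nuclear norm. Hence
\[
\sum_K\|Q_K\Theta_L1_K\|_*\le2\|\Theta_L\|_*.
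\]
Take a singular value decomposition of each block. A rank-one piece $c(t)\eta$ has $c$ supported on $K$ and $\eta\in Y(-L,a-\ell]$. It contributes
\[
\sum_{t\in K}c(t)D^t\eta=\sum_{s=\ell+1}^{2\ell}c(a-\ell+s)D^s\big(D^{a-\ell}\eta\big)
\]
to the sum in \eqref{eq:avg}. This is an $L$-term of weight $\|c\|\|\eta\|$.

The same block inequality gives $\sum_t\|(P_t-P_{t-2})\Theta(t)\|\le2\|\Theta_L\|_*$, and each $D^t(P_t-P_{t-2})\Theta(t)$ is an $L$-term with $c=1$. There are $1+\log_2L\le4\lambda$ groups in all. Dividing by $2L$ finishes the proof.
\end{proof}

\head{Construction of the filter bank.}
An $L$-term can involve large cancellations between sensors. We preserve them by applying the same scalar band-pass filter to all channels and then approximating to high precision.

\begin{lemma}\label{lem:bank}
There is a bank of fewer than $N^4$ elements, depending only on $N$, with the following property. For every $L$-term $f$ of weight $\beta$ there are $h_\alpha\in E_\alpha$ such that
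\[
\sum_\alpha\sqrt{d_\alpha}\,\|h_\alpha\|\lesssim\sqrt{\lambda L}\,\beta,\qquad
\Big\|f-\sum_\alpha h_\alpha\Big\|\le\beta/N.
\]
\end{lemma}

\begin{proof}
Let $j=C_0\lambda$, where $C_0$ is a large integer fixed below, and let $\epsilon=2T4^{-j}$. Write $f=c(D)\eta$. It involves only lags less than $3L$. For each $L$, include the element with $a_\alpha=1$ and $d_\alpha=3L$. If $c=1$ or $\ell<4j$, then $f$ belongs to this $E_\alpha$ and $\|f\|\le2\sqrt j\,\beta$, which proves the claim. Assume from now on that $\ell\ge4j$, and put $m_0=\lfloor\ell/j\rfloor\ge4$.

\emph{Splitting into bands.} The function
\[
\Big(\frac{\sin(m_0\theta/2)}{m_0\sin(\theta/2)}\Big)^{2j}
\]
is a nonnegative trigonometric polynomial of degree at most $\ell$. It equals one at zero, so its mean is at least $1/(2\ell+1)$. It is at most $4^{-j}$ for $2\pi/m_0\le|\theta|\le\pi$. Normalize it to mean one and convolve it, with respect to $d\theta/2\pi$, with the indicator of $\{(b-1)\pi/m_0\le|\theta|<b\pi/m_0\}$, for $b=1,\dots,m_0$. This gives even trigonometric polynomials $\varphi_b\ge0$ of degree at most $\ell$ with $\sum_b\varphi_b=1$. Put $\theta_b=(b-\frac12)\pi/m_0$. Then $\varphi_b\le\epsilon$ outside the two arcs of length $5\pi/m_0$ centered at $\pm\theta_b$.

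Let $\mu_\eta$ be the spectral measure of $\eta$, of total mass $\|\eta\|^2$. We have
\[
\|\varphi_b(D)f\|^2\le\sup(\varphi_b|c|^2)\int\varphi_b\,d\mu_\eta.
\]
On any arc $\Omega$,
\[
\sup_\Omega|c|^2\le|\Omega|^{-1}\int_\Omega|c|^2+2\int_\Omega|c||c'|.
\]
Our arcs have bounded overlap and $\|c'\|\le2\ell\|c\|$. Outside them we use $|c|^2\le\ell\|c\|^2$. Thus $\sum_b\sup(\varphi_b|c|^2)\lesssim(m_0+\ell+m_0\ell\epsilon)\|c\|^2\lesssim\ell\|c\|^2$ once $C_0$ is large. Cauchy--Schwarz yields
\begin{equation}\label{eq:bands}
\sum_b\|\varphi_b(D)f\|\lesssim\sqrt\ell\,\beta.
\end{equation}

\emph{Each band has low order.} Consider the single-output filter $\Psi=(\varphi_b(D)D^s)_{\ell<s<3L}$. It is causal, its lags are less than $4L$, and it does not depend on the network. Its Hankel matrix has rows $0\le t<4L$, columns $(t',s)$ with $0\le t'<4L$, and entries
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_b(\theta)\cos\big(\theta(t+t'+1-s)\big)\,d\theta.
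\]
Up to an error $\epsilon$ per entry, each column is a mixture, of total mass at most one, of sinusoids in $t$ with frequencies $|\theta-\theta_b|\le3\pi/m_0$. Let $d=\max\{j,\lceil500L/m_0\rceil\}$. Replace $\exp(\mathrm i(\theta-\theta_b)t)$ by its Taylor polynomial of degree $d-1$. The error is at most $(12\pi L/m_0)^d/d!\le4^{-d}\le\epsilon$. The resulting columns lie in the span of $t^a\cos\theta_bt$ and $t^a\sin\theta_bt$, $0\le a<d$.

The Hankel matrix is therefore entrywise within $2\epsilon$ of a matrix of rank at most $2d$. It has $4L$ rows and at most $12L^2$ columns, so its singular values beyond the first $2d$ sum to $\lesssim L^2\epsilon$. Balanced truncation gives a stable filter $(\tilde\psi_s)_s$ of order at most $2d$ within $O(L^2\epsilon)$ of $\Psi$ in $H_\infty$. Include its common denominator in the bank, with $d_\alpha=2d$. Then
\begin{equation}\label{eq:cost}
d_\alpha\lesssim jL/\ell.
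\end{equation}
For each $L$ we have included at most $1+\sum_{\ell\le L/2}\ell=L$ elements, so the bank has fewer than $T$ elements.

\emph{The approximation error.} Write $f=\sum_{\ell<s<3L}D^sf_s$ with $f_s\in E_0$, and put $h_b=\sum_s\tilde\psi_s(D)f_s\in E_\alpha$. Scale the noisy channels as in Lemma \ref{lem:info}. Projecting $f$ onto the sensor noises shows that the coefficients of these channels have total Euclidean norm at most $\|f\|$. They therefore contribute a vector of norm at most $2\sqrt N\|f\|$ to each $f_s$. The input part of $f$ then has norm at most $(1+6L\sqrt N)\|f\|$. Since $u$ is white, the same bound holds for the input part of each $f_s$. Hence $\|f_s\|\lesssim L\sqrt N\|f\|$.

Using $\|f\|\le\sqrt\ell\,\beta$, $m_0\le L$ and $d_\alpha\lesssim L$, we obtain
\[
\sum_b\sqrt{d_\alpha}\,\|h_b-\varphi_b(D)f\|\lesssim L^6\sqrt N\,\epsilon\beta\le N^{25}\epsilon\beta,
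\]
with a constant independent of $C_0$. Since $\epsilon=2N^{4-2C_0}$, we can fix $C_0$ so that the left side is at most $\beta/N$ for all $N\ge2$. Together with $f=\sum_b\varphi_b(D)f$, \eqref{eq:bands} and \eqref{eq:cost}, this proves the lemma.
\end{proof}

\head{Analysis of the greedy selection.}
From here on, $z$ stands for $z(0)$.

\begin{lemma}\label{lem:greedy}
Run Algorithm 1 with any positive semidefinite inner product. Let $h=h_0+\sum_{d_\alpha\le q/2}h_\alpha$ with $h_0\in E_0$ and $h_\alpha\in E_\alpha$, and put $S=\sum_\alpha\sqrt{d_\alpha}\|h_\alpha\|$. Then the output satisfies
\[
\|z-\hat z\|^2\le\|z-h\|^2+8S^2/q.
\]
\end{lemma}

\begin{proof}
At any stage let $f=z-P_Wz$ and $\chi=\|f\|^2-\|z-h\|^2$. Let $\gamma$ be the maximum of $\|P_{E_\alpha}f\|/\sqrt{d_\alpha}$ over the remaining bank, or zero if that bank is empty. Since $\chi$ never increases, we may assume that it stays positive. As $f\perp W\supseteq E_0$,
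\[
\|f\|^2=\langle f,h\rangle+\langle f,z-h\rangle\le S\gamma+\tfrac12\|f\|^2+\tfrac12\|z-h\|^2.
\]
Thus $\chi\le2S\gamma$. In particular $S>0$ and the remaining bank is nonempty. The next step lowers $\chi$ by at least $d_\alpha\gamma^2\ge d_\alpha\chi^2/(4S^2)$, so it raises $1/\chi$ by at least $d_\alpha/(4S^2)$. The chosen orders sum to more than $q/2$, so the final $\chi$ is at most $8S^2/q$.
\end{proof}

\head{Proof of Theorem \ref{th:random}.}
Put $\cN=\lambda^{3/2}\sum_LL^{-1/2}\|\Theta_L\|_*$. Lemma \ref{lem:virtual}(a) and Minkowski's inequality give
\[
\E_\mu\cN^2\lesssim\lambda^3\cdot\lambda^2\cdot\lambda^6\kappa=\lambda^{11}\kappa.
\]
By \eqref{eq:tele} and Lemmas \ref{lem:terms} and \ref{lem:bank}, there are $h_\alpha\in E_\alpha$ with
\[
\sum_\alpha\sqrt{d_\alpha}\|h_\alpha\|\lesssim\cN,\qquad
\Big\|\bar z_T-\hat z_1-\sum_\alpha h_\alpha\Big\|\lesssim\cN/N.
\]
The terms with $d_\alpha>q/2$ have total norm $\lesssim\cN/\sqrt q$. Let $h=\hat z_1+\sum_{d_\alpha\le q/2}h_\alpha$. By \eqref{eq:tail} and $q\le N$,
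\[
\|\hat z_\infty-h\|^2\lesssim(\cN^2+\lambda)/q.
\]
Both $h$ and $\hat z_\infty$ lie in $Y(-\infty,0]$, and $Y$ includes $u$ and $y$ unchanged. Therefore
\[
\|z-h\|^2=\|z-\hat z_\infty\|^2+\|\hat z_\infty-h\|^2\le J^*(z)+\|\hat z_\infty-h\|^2.
\]

It remains to remove the artificial noise. Project orthogonally onto the closed span of the physical inputs and noises. This projection fixes $z$, commutes with $D$ and does not increase norms. It maps $E_0$ and each $E_\alpha$ into the corresponding space for the physical sensors. The projected decomposition thus satisfies
\begin{equation}\label{eq:cert}
\|z-h\|^2+8S^2/q\le J^*(z)+\Delta/q,\qquad \Delta=C_5(\cN^2+\lambda).
\end{equation}
The number $\Delta$ does not depend on $q$, and $\E_\mu\Delta\lesssim\lambda^{11}\kappa$. Lemma \ref{lem:greedy} completes the proof. \qed

\head{Proof of Theorem \ref{th:all}.}
Let $r_0=\lfloor\log_2r\rfloor+1$ and $k'=\lfloor k/r_0\rfloor$, so that $k'+1\ge k/r_0$. Proceed in rounds. In each round, apply the preceding proof to the original network with $k'$ added sensors, taking $\mu$ uniform on the targets not yet served. Some placement has an average $\Delta$ over these targets of at most $C_1\lambda^{11}r_0n/k$. By Markov's inequality, at least half of them have $\Delta$ at most twice this bound. Declare those served.

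After $r_0$ rounds every target is served. Install all the chosen sensors, at most $k$ in total. Extra sensors only enlarge $E_0$ and the $E_\alpha$, so each decomposition satisfying \eqref{eq:cert} remains available. Apply Lemma \ref{lem:greedy}. \qed

\head{Proof of Theorem \ref{th:lower}.}
We have $x_j(t)=u(t-j)$. Let the sensors be at nodes $i_1,\dots,i_k$. Call a node $j$ \emph{crowded} if, for some $s\ge0$, the interval $[j-s,j]$ contains more than $4k(s+1)/n$ sensors, counted with multiplicity. Take the largest crowded node and its interval, then the largest crowded node to the left of that interval, and so on. These intervals are disjoint and cover all crowded nodes, so there are at most $n/4$ crowded nodes. At least $n/4$ nodes $j>n/2$ are therefore not crowded. Fix one of them, and an observer \eqref{eq:obs} of order at most $q$.

The impulse responses $g_0,g_1,\dots,g_k$ from $u$ and from the sensors lie in
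\[
\mathcal K=\{(d,\ \bar Cb,\ \bar C\bar Ab,\ \bar C\bar A^2b,\dots)\}\subset\ell^2,
\]
where the scalar $d$ and the vector $b$ are arbitrary. This space has dimension at most $q+1$. It is invariant under $U^*$, where $U$ is the right shift on $\ell^2$. Let $P$ project onto $\mathcal K$, let $\mathbf e_s$ be the unit sequences, and put
\[
\pi_s=\|P\mathbf e_s\|^2=\max\{g(s)^2:g\in\mathcal K,\ \|g\|\le1\}\qquad(s\ge0).
\]
Set $\pi_s=0$ for $s<0$. Invariance under $U^*$ makes $\pi_s$ nonincreasing for $s\ge0$, and $\sum_s\pi_s\le q+1\le2q$. Hence $\pi_j\le4q/n\le1/2$. Since $j$ is not crowded, summation by parts gives
\[
\sum_{a=1}^k\pi_{j-i_a}=\sum_{s\ge0}(\pi_s-\pi_{s+1})\,\#\{a:0\le j-i_a\le s\}\le\frac{4k}n\sum_s\pi_s\le\frac{8kq}n.
\]

The error of the observer is
\[
J=\Big\|\mathbf e_j-g_0-\sum_{a=1}^kU^{i_a}g_a\Big\|^2+\sum_{a=1}^k\|g_a\|^2.
\]
Let $f=\mathbf e_j-P\mathbf e_j$. Then $\|f\|\le1$, $f\perp g_0$ and $\langle f,\mathbf e_j\rangle=1-\pi_j\ge1/2$. Cauchy--Schwarz gives
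\[
\frac14\le J\Big(1+\sum_a\|P(U^*)^{i_a}f\|^2\Big)\le J\Big(1+2\sum_a\pi_{j-i_a}+2k\pi_j\Big)\le J\Big(1+\frac{24kq}n\Big).
\]
This is the stated bound. \qed

\head{Proof of Corollary \ref{cor:same}.}
Let $0\le k\le k_0<s\le2k_0$. Condition on the first $s-k$ added sensors and treat them as part of $y$. The total signal-to-noise ratio is then at most $N$. Theorem \ref{th:random} gives
\[
\bar J_{q,s}\le\bar J^*_{s-k}+\frac{C_1\lambda^{11}n}{(k+1)q}.
\]
The sequence $\bar J^*_s$ lies in $[0,1]$, so telescoping gives $\sum_{s=k_0+1}^{2k_0}(\bar J^*_{s-k}-\bar J^*_s)\le k$. Put $\beta^2=\lambda^{11}n/(k_0q)$. If $\beta\le1$, the choice $k=\lfloor\beta k_0\rfloor$ bounds the average by $(1+C_1)\beta$. If $\beta>1$, the claim is immediate because all errors lie in $[0,1]$. \qed

\head{Proof of Theorem \ref{th:learn}.}
Fix a decomposition $h$ satisfying \eqref{eq:cert}. It does not depend on the records. Consider all spaces $\R z+E_0+\sum_{\alpha\in\mathcal A}E_\alpha$ with $\sum_{\alpha\in\mathcal A}d_\alpha\le q$, together with the line spanned by $z-h$. There are at most $N^{4q}+1$ of them, each of dimension at most $(m+p+k)(q+1)+1$. The samples of an orthonormal basis of any one of them form a standard Gaussian matrix. By the Gaussian matrix bound and a union bound, with probability at least $1-\delta$ the sample norm $\|\cdot\|_M$ satisfies
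\[
(1-\varepsilon/3)\|f\|^2\le\|f\|_M^2\le(1+\varepsilon/3)\|f\|^2
\]
on all of them. This covers $z-h$, each $h_\alpha$, and the residual $z-\hat z$ of the learned observer. Lemma \ref{lem:greedy}, applied to the sample inner product, now gives
\[
\|z-\hat z\|^2\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\Big(\|z-h\|^2+\frac{8S^2}q\Big)\le(1+\varepsilon)\Big(J^*(z)+\frac\Delta q\Big),
\]
as claimed. \qed

\end{document}
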